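# Ripple Effects in Product-Flexible Capacity Investment with Many Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how a firm's optimal portfolio of dedicated and flexible capacity responds to capacity costs when it invests before demand is known. For two products with linear demand, Fine and Freund found that a cost change ripples through the portfolio with alternating signs and diminishing size. We allow any number of products, any menu of capacity types, and arbitrarily dependent random revenues. We assume that revenue is concave and separable across products, that capacity costs are linear, and that variable costs do not depend on the capacity type used.

For every menu we identify the smallest closed convex cone containing the response to a given direction of cost change, with a suitable choice when the optimum is not unique. We then show that, for a connected menu with at least four types, no capacity ever moves more than the one whose cost has changed if and only if the graph of products and types is a bipartite permutation graph. The worst-case amplification is exactly $n-2$ in the long chain on $n\ge3$ products. It is $n^{(1/2+o(1))n}$ with $n$ dedicated types and one fully flexible type. Finally, the Fine–Freund menu is the only connected menu in which two types are complements for every demand.

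## Introduction

A manufacturer with many products can usually choose among many kinds of equipment, each able to make some of the products. When one kind becomes more expensive, the whole investment plan must be revised. Since demand forecasts are unreliable, it is useful to know what can be said about this revision without a forecast.

Fine and Freund [1986, Theorem 4] answer this question for two products, linear demand curves and finitely many states. If dedicated A-capacity becomes more expensive, the firm buys less of it, more flexible capacity, and less dedicated B-capacity. Each change is no larger than the one before. They call this a ripple effect.

Later work has broadened the model. Fine and Freund [1990] formulate it for $n$ products and one fully flexible technology. Van Mieghem [1998] studies cost sensitivity for two products with fixed prices, and Bish and Wang [2004] treat two products with pricing and correlated demands. Netessine, Dobson and Shumsky [2002] examine the effect of demand correlation under upgrading. Bassamboo, Randhawa and Van Mieghem [2010] allow a technology for every subset of products and ask which ones are purchased. To our knowledge, it has not been determined for which menus the ripple effect survives.

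We determine these menus. The magnitude inequalities of Fine and Freund extend, for finite cost changes and general concave revenues, to all menus with a staircase structure. In every other connected menu with at least four types, some demand amplifies the ripple. Their complementarity between the two dedicated capacities holds in no other connected menu.

Our method owes much to Granot and Veinott [1985], who prove a ripple theorem for network flows by decomposing changes into cycles. (See also Provan [1987] for general linear constraints, Baldwin and Klemperer [2019] for the polyhedral geometry of demand, and Ekbatani, Natura and Végh [2022] for ratios of entries of elementary vectors.) The network theorem does not apply here. Production in each state is a flow problem, but the states share the capacities, and the combined problem is not one. Our contribution is to identify the vectors that replace cycles, to show that each of them can be realized, and to classify the menus accordingly.

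Section 1 formulates the model. Section 2 characterizes the response to a cost change for an arbitrary menu. Section 3 contains the classification, Section 4 gives a numerical example, and Section 5 discusses limitations. Longer proofs are in the Appendix.

## 1. Formulation and Basic Properties of the Many-Product Model

Let $P=\{1,\dots,n\}$ be the set of products. A *menu* $F$ is a family of $m$ distinct nonempty subsets of $P$ that cover $P$. Capacity of *type* $s\in F$ can make any product in $s$. The graph of the menu joins type $s$ to product $j$ when $j\in s$, and the menu is *connected* if this graph is. A disconnected menu splits into independent problems. For a vector $y$ and a set $B$ of indices, we write $y(B)=\sum_{s\in B}y_s$.

The firm buys capacities $K\in\mathbb R_+^F$ at unit costs $r$. It then observes a state $\omega$, drawn from an arbitrary probability space, and chooses production from

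$$X(K)=\Big\{x:\ x_j=\sum_{s\ni j}z_{sj},\quad \sum_{j\in s}z_{sj}\le K_s,\quad z\ge0\Big\}.$$

Product $j$ earns $R_j(x_j,\omega)$, net of variable cost. The investment problem is

$$\underset{K\ge0}{\text{maximize}}\ \ V(K)-r\cdot K,\qquad V(K)=\mathbb E\max_{x\in X(K)}\sum_jR_j(x_j,\omega).$$

Our assumptions are as follows.

- **A1.** $R_j(x,\omega)$ is measurable in $\omega$. It is continuous, concave and nondecreasing in $x$, with $R_j(0,\omega)=0$.
- **A2.** $\mathbb E R_j(x,\omega)$ is finite, and is $o(x)$ as $x\to\infty$.
- **A3.** All capacity costs are positive.

Monotonicity in A1 is no restriction, because the firm may leave capacity idle. Under A1–A3, $V$ is concave and continuous, and the optimal set is nonempty and compact.

An *instance* is a specification of the states and revenues. It is *linear* if there are finitely many states and every demand curve is linear, with positive intercept and negative slope. The model of Fine and Freund [1986] is the linear case of $F=\{\{A\},\{A,B\},\{B\}\}$. Newsvendor revenues are also covered by A1 and A2.

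For $S\subseteq F$ and $J\subseteq P$, let $N_S(J)$ be the set of types in $S$ that can make some product in $J$. We omit the subscript when $S=F$. We call $N_S(j)$ the *pattern* of product $j$ in $S$.

**Definition.** A *block* of $S$ is a nonempty set

$$B=N_S(J)\setminus N_S(H),\qquad J,H\subseteq P,$$

such that the graph induced on $J\cup B$ is connected. An *exchange* is a nonzero $y\in\mathbb R^F$ with the following property. For some $S\subseteq F$, it vanishes outside $S$ and satisfies $y(B)=0$ for $|S|-1$ blocks $B$ of $S$ whose indicator vectors $1_B$ are linearly independent.

Economically, $S$ is the set of types purchased and $H$ is a set of products whose high prices absorb all the capacity that can make them. The block $B$ is then the pool left to the products in $J$. An exchange alters the portfolio while keeping a maximal independent collection of such pools unchanged. Up to scale there are finitely many exchanges, and they depend only on the menu.

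**Lemma 1.** *(i) The blocks of $S$ span $\mathbb R^S$. (ii) If $S\subseteq S'$, every block of $S$ is the intersection with $S$ of a block of $S'$.*

PROOF: Each $N_S(J)$ is a disjoint union of blocks, obtained from the components of the graph on $J\cup N_S(J)$. The indicator of $\{t\in S:t\subseteq s\}$ is $1_{N_S(P)}-1_{N_S(P\setminus s)}$. As $s$ ranges over $S$, these indicators form a triangular basis, which proves (i). For (ii), use the same $J$ and $H$. Every added type is adjacent to $J$, so connectedness is preserved. ∎

For a demand vector $D\in[0,\infty]^P$, the max-flow min-cut theorem gives

$$g(K,D):=\max\{x(P):x\in X(K),\ x\le D\}=\min_{H\subseteq P}\big[K(N(H))+D(P\setminus H)\big].\tag{1}$$

Let $D_j(\tau,\omega)$ be the length of the interval on which the marginal revenue of product $j$ exceeds $\tau$. The next lemma is a form of the greedy principle for polymatroids (see Federgruen and Groenevelt [1986]).

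**Lemma 2.** $V(K)=\mathbb E\int_0^\infty g(K,D(\tau,\omega))\,d\tau$.

PROOF: See the Appendix.

## 2. Properties of the Optimal Response to a Cost Change

If $K$ is optimal at $r$ and $K'$ is optimal at $r'$, we call $\Delta=K'-K$ the *response*. A property of the response holds *always* if, in every instance and for every optimal $K$, some optimal $K'$ has that property. The choice of $K'$ is immaterial when the optimum at $r'$ is unique.

**Theorem 1 (Characterization of the Response).** *Let $F$ be any menu and let $u\in\mathbb R^F$.*

*(i) Under A1–A3, the response to a change from $r$ to $r+u$ is always a nonnegative combination of exchanges $y$ with $u\cdot y<0$.*

*(ii) Let $y$ be an exchange with $u\cdot y<0$, and let $\varepsilon>0$. There are a linear instance, costs $r$, and numbers $\delta,\lambda>0$ such that every response to the change from $r$ to $r+\delta u$ satisfies $\|\lambda\Delta-y\|<\varepsilon$.*

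Part (i) confines the response to a polyhedral cone that does not depend on demand. Part (ii) shows that no smaller closed convex cone will do, even for linear demand.

PROOF: *(i)* Suppose first that $V=\sum_iw_i\,g(\cdot,D^i)$ is a finite sum, with $w_i>0$ and finite $D^i$. The Appendix deduces the general case from this one. The optimal sets are now projections of bounded faces of the polyhedron

$$Q=\{(K,z):K\ge0,\ z\le V(K)\}.$$

We claim that every edge of such a face projects to the direction of an exchange. Let $(K,V(K))$ be a relative interior point of the edge, and let $S$ be the support of $K$. Let $W$ be the space of $y\in\mathbb R^S$ for which $\theta\mapsto V(K+\theta y)$ is affine near $0$. Then $W$ is the line spanned by the projected edge. By concavity, $y\in W$ if and only if every $g(\cdot,D^i)$ is affine along $y$ near $K$. This means that, for each $i$, $y(N_S(H))$ is the same for all minimizers $H$ in (1).

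Fix $i$, and let $c(H)$ be the expression minimized in (1). It is submodular, so it has a smallest minimizer $H_0$. For another minimizer $H$, split the graph on

$$(H\setminus H_0)\ \cup\ \big(N_S(H)\setminus N_S(H_0)\big)$$

into components $J\cup B$. Each $B$ equals $N_S(J)\setminus N_S(H_0)$, so it is a block or is empty. The numbers

$$c(H_0\cup J)-c(H_0)=K(B)-D^i(J)$$

are nonnegative, and they sum to $c(H)-c(H_0)=0$. Hence each $H_0\cup J$ is a minimizer. It follows that $y\in W$ if and only if $y(B)=0$ for all blocks obtained in this way. Since $\dim W=1$, the claim follows.

Now take a vertex that is optimal at $r$. Let $\theta$ be the largest number in $[0,1]$ for which it is optimal at $r+\theta u$. If $\theta<1$, the vertex does not minimize $u\cdot K$ on the face that is optimal at $r+\theta u$. Some edge of that face therefore leads from it to a vertex with smaller $u\cdot K$. Move there and repeat. After finitely many moves, each an exchange with $u\cdot y<0$, we reach a vertex that is optimal at $r+u$. An arbitrary optimum at $r$ is a convex combination of optimal vertices, and we take the same combination of the final vertices.

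*(ii)* Let $y$ be defined by $S$ and the blocks $B_1,\dots,B_{k-1}$, where $k=|S|$. By Lemma 1, some block $B_k$ completes a basis of $\mathbb R^S$. Write $B_i=N_S(J_i)\setminus N_S(H_i)$, and put $K^0=1_S$.

We use $k$ equally likely states. For state $i$, divide each unit of capacity in $B_i$ equally among the products of $J_i$ that it can make, obtaining outputs $x^i_j$. Given $a_i>0$, let marginal revenue be

- $1-a_i|J_i|(x-x_j^i)$, truncated at zero, for $j\in J_i$;
- $2$ for $j\in H_i$;
- $0$ for all other products.

Let $K$ be supported on $S$ and close to $K^0$, and put $\xi_i=(K-K^0)(B_i)$. Devote the types in $N_S(H_i)$ to $H_i$. Use $B_i$ to produce $x_j^i+\xi_i/|J_i|$ of each $j\in J_i$. This is feasible, because the original flows are positive on every edge of the connected graph on $J_i\cup B_i$. It is optimal, because every type with a positive shadow price is fully used on products of highest marginal revenue among those it can make. Revenue in state $i$ is therefore

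$$\text{constant}+2K(N_S(H_i))+\xi_i-\tfrac12a_i\xi_i^2 .$$

Thus $V$ is quadratic near $K^0$ in $\mathbb R^S$, with Hessian $-M$, where

$$M=\frac1k\sum_ia_i1_{B_i}1_{B_i}^{\mathsf T}$$

is positive definite. On $S$, set $r=\nabla V(K^0)$. This is positive because the blocks cover $S$. Make the other types so expensive that they are never bought. Then $K^0$ is the unique optimum at $r$. For small $\delta$, the unique optimum at $r+\delta u$ is $K^0-\delta M^{-1}u_S$, where $u_S$ is the restriction of $u$ to $S$.

Let $y^1,\dots,y^k$ be the basis dual to $1_{B_1},\dots,1_{B_k}$. Then $y^k$ is a multiple of $y$, and

$$M^{-1}=k\sum_ia_i^{-1}y^i(y^i)^{\mathsf T}.$$

Fix $a_k=1$ and let the other $a_i$ grow. Then $-M^{-1}u_S$ tends to $-k(u\cdot y^k)y^k$, which is a positive multiple of $y$. Fix the $a_i$ large enough, and then fix $\delta$.

Finally, replace the constant marginal revenues $2$ and $0$ by $2-\eta x$ and $\eta-\eta x$, truncated at zero. This gives a linear instance. As $\eta\downarrow0$, the two concave objectives converge locally uniformly to functions with unique maximizers. All their maximizers therefore converge, which proves (ii). ∎

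Define the *ripple factor* $\kappa(F)$ as the least $\kappa$ with the following property: whenever the cost of a single type $s$ changes, the response always satisfies $|\Delta_t|\le\kappa|\Delta_s|$ for all $t$. Taking $t=s$ shows that $\kappa(F)\ge1$.

Call distinct types $s,t$ *substitutes* if raising $r_s$ alone always gives $\Delta_t\ge0$. Call them *complements* if it always gives $\Delta_t\le0$. Since $-y$ is an exchange whenever $y$ is, Theorem 1 yields:

**Corollary 1.** *The inequality $v\cdot\Delta\le0$ always holds for cost changes in direction $u$ if and only if $(u\cdot y)(v\cdot y)\ge0$ for every exchange $y$. In particular, $s,t$ are substitutes exactly when $y_sy_t\le0$ for all exchanges, and complements exactly when $y_sy_t\ge0$ for all exchanges. Moreover,*

$$\kappa(F)=\max\{|y_t/y_s|:\ y\text{ an exchange},\ s,t\in F,\ y_s\ne0\}.$$

## 3. Directions and Magnitudes of the Ripple Effect

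Given a numbering of the types, a *run* is a set of consecutive types. A menu is a *staircase* if its types can be numbered so that every pattern $N(j)$ is a run and every difference $N(j)\setminus N(h)$ is a run or is empty. For connected menus, this says that the graph is a bipartite permutation graph (Spinrad, Brandstädt and Stewart [1987]).

Examples are the Fine–Freund menu, the open chain $\{1\},\{1,2\},\{2\},\{2,3\},\dots,\{n\}$, the upgrading menu $\{1\},\{1,2\},\dots,\{1,\dots,n\}$, and the menu of all sets of $k$ consecutive products.

Our main result is the following.

**Theorem 2 (The Ripple Effect and Its Exact Domain).** *Assume A1–A3.*

*(a) Let $F$ be a staircase. Raise the costs of all types in a run $I$ by the same amount. The response always satisfies the following, simultaneously for all runs $I'$:*

1. *$\Delta(I')\le0$ if $I'$ and $I$ have the same first member or the same last member;*
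2. *$\Delta(I')\ge0$ if $I'$ begins immediately after $I$ or ends immediately before $I$;*
3. *$|\Delta(I')|\le|\Delta(I)|$.*

*In particular, $\kappa(F)=1$.*

*(b) If $F$ is connected, has at least four types, and is not a staircase, then $\kappa(F)\ge2$.*

Suppose that $I$ is a single type. Then the firm buys less of that type and more of each neighbor. The total capacity in any run, including the total available to any one product, changes by at most the cut in that type. Taking $I=N(j)$ describes a surcharge on all equipment able to make product $j$.

For the ordering A, AB, B, statements 1 and 2 give assertions (1), (2), (4), (5) and (6) of Fine and Freund's Theorem 4, as weak inequalities. Bounds of this partial-sum form are familiar from multimodular optimization (see Li and Yu [2014]). Part (b) shows that, with four or more types, no other connected menu keeps even the simplest magnitude bound.

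We need three lemmas.

**Lemma 3.** *In a staircase, the partial sums $\phi_k=y_1+\dots+y_k$, $0\le k\le m$, of an exchange take exactly two values.*

PROOF: A block of $S$ is the union of the sets $N_S(j)\setminus N_S(H)$ over $j\in J$. Each of these is an intersection of runs, so it is a run in the order induced on $S$. By connectedness, their union is also a run.

A run joins two of the $|S|+1$ cut points of $S$, and $y(B)=0$ says that the partial sums at these points agree. Independent runs form no cycle, so $|S|-1$ of them form a forest with two components. The partial sums are constant on each component, and they are not all equal since $y\neq0$. ∎

The next lemma is the known forbidden-subgraph characterization of bipartite permutation graphs, written in our notation. It follows from Gallai [1967] and Spinrad, Brandstädt and Stewart [1987]; see Bożyk et al. [2020, Section 3] for a statement and Moore [1977] for the hypergraph form. We abbreviate $\{a,b,c\}$ to $abc$.

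**Lemma 4.** *If a connected menu is not a staircase, then some subfamily $S$ has products whose patterns in $S$ form one of the following configurations:*

| | $S=\{a,b,c\}$ | $S=\{a,b,c,d\}$ |
|---|---|---|
| claw | $abc,\ a,\ b,\ c$ | $ad,\ bd,\ cd$ |
| net | $abc,\ ab,\ a,\ b$ | $abc,\ abd,\ a$ |
| tent | $abc,\ ab,\ ac,\ a$ | $abcd,\ ab,\ ac$ |

*or a cycle: $S=\{s_1,\dots,s_k\}$ with $k\ge3$, and patterns $s_1s_2,\ s_2s_3,\ \dots,\ s_ks_1$.*

Three blocks of a four-type family form an *odd triangle* if they meet some three of the types in the three different pairs, and an odd number of them contain the fourth type.

**Lemma 5.** *(i) If a four-type subfamily has an odd triangle, then $\kappa(F)\ge2$.*

*(ii) If $ab$, $bc$ and $ac$ are blocks of $\{a,b,c\}$, and a fourth type $d$ shares a product with one of $a,b,c$, then $\{a,b,c,d\}$ has an odd triangle.*

PROOF: See the Appendix.

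PROOF of Theorem 2: *(a)* Let $I=\{a,\dots,b\}$. By Theorem 1, the response is always a nonnegative combination of exchanges with $y(I)=\phi_b-\phi_{a-1}<0$. By Lemma 3, each of them satisfies

$$\phi_b\le\phi_k\le\phi_{a-1}\qquad(0\le k\le m).\tag{2}$$

These inequalities are linear, so they also hold for the partial sums of $\Delta$. Every $\Delta(I')$ is a difference of two partial sums, and statements 1–3 follow from (2).

*(b)* Take a configuration from Lemma 4. Each four-type configuration in the table has an odd triangle:

- claw: $abd,\ bcd,\ acd$, with fourth type $d$;
- net: $abc,\ abd,\ bcd$, with fourth type $b$;
- tent: $abc,\ bd,\ cd$, with fourth type $a$.

In a cycle, every $S\setminus\{s_i\}$ is a block. The $k-1$ blocks with $i<k$ are independent, and they define the exchange

$$(1,\dots,1,-(k-2)).\tag{3}$$

This gives $\kappa(F)\ge2$ when $k\ge4$.

There remain the three-type configurations, including the cycle with $k=3$. In each of them, every pair of types is either a pattern or the difference of two patterns, and hence is a block. Since $F$ is connected and $m\ge4$, some fourth type shares a product with one of the three. Lemma 5 completes the proof. ∎

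**Corollary 2.** *Suppose that $F$ is connected, $n\ge3$, and every product has a dedicated type. Then $\kappa(F)=1$ if and only if the flexible types are $\{1,2\},\{2,3\},\dots,\{n-1,n\}$ for some numbering of the products.*

PROOF: The open chain is a staircase. Conversely, a type with three or more products, together with three of the corresponding dedicated types, gives a claw. Otherwise the flexible types are the edges of a connected graph on $P$. A vertex of degree at least three gives a claw, and a connected graph of maximum degree two is a path or a cycle. The proof of Theorem 2(b) applies to the claws and to the cycle. ∎

We now turn to the signs of individual cross effects. The *long chain* of Jordan and Graves [1995] is the menu $\{1,2\},\{2,3\},\dots,\{n,1\}$. The *hub* is the menu $\{1\},\dots,\{n\},P$ of Fine and Freund [1990].

**Theorem 3 (Substitutes and Complements).** *Assume A1–A3. Let $F$ be connected, and let $s,t$ be distinct types.*

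*(i) They are complements if and only if $s\cap t=\emptyset$ and $F=\{s,\ s\cup t,\ t\}$.*

*(ii) In a staircase, they are substitutes if and only if they are consecutive.*

*(iii) In the long chain and in the hub with $n\ge3$, they are neither substitutes nor complements.*

PROOF: See the Appendix.

Part (i) contains the remaining assertion, (3), of Fine and Freund's theorem, in weak form. It also shows that this assertion is peculiar to their menu, with A and B allowed to be groups of products. By (iii), with three products a rise in the cost of dedicated capacity can reduce the purchase of fully flexible capacity.

**Theorem 4 (Size of the Amplification).** *Assume A1–A3.*

*(i) Every menu satisfies $\kappa(F)\le m^{m/2}/2^{m-1}$, and $\kappa(F)=1$ if $m\le3$.*

*(ii) The long chain with $n\ge3$ has $\kappa(F)=n-2$.*

*(iii) The hub has $\kappa(F)=n^{(1/2+o(1))n}$ as $n\to\infty$.*

PROOF: See the Appendix.

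Closing an open chain into a long chain thus raises the ripple factor from $1$ to $n-2$. To leading order in the exponent, the hub is as sensitive as any menu with the same number of types.

## 4. Example with Calculation of an Amplified Ripple

Consider the hub with three products and four equally likely states. Every demand curve has slope $-1$. In state $i=1,2,3$, product $i$ has price intercept $2$ and the other two have intercept $18$. In state 4, all three intercepts are $16$. Dedicated capacity costs $3$ and flexible capacity costs $4$. We raise the cost of the first dedicated type to $3.1$.

In state $i\le3$, the firm makes one unit of product $i$, and dedicated capacity $i$ has shadow price zero. The other three types form a block whose capacity is split equally between the other two products. In state 4, all capacity is split equally among the three products. The results are as follows.

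| $r_1$ | $K_1$ | $K_2$ | $K_3$ | $K_P$ | Shadow price of the block in states 1–4 |
|---|---|---|---|---|---|
| 3 | 4 | 4 | 4 | 6 | 4, 4, 4, 4 |
| 3.1 | 3 | 3.4 | 3.4 | 7.6 | 3.6, 4, 4, 4.4 |

In both rows, the expected shadow price of every type equals its cost, so both portfolios are optimal. They are unique because the four blocks are independent, which makes $V$ locally strictly concave. The response is the following combination of exchanges:

$$\Delta=0.4\,(-1,0,0,1)+0.6\,(-1,-1,-1,2).$$

Flexible capacity rises by $1.6$, although the capacity whose cost changed falls by only $1$. The total capacity able to make product 1 rises from $10$ to $10.6$, which cannot happen with two products.

## 5. Discussion

A firm with a staircase menu can bound the effect of a cost change on its whole portfolio once it knows the effect on one type. With any other connected menu of four or more types, that bound depends on the demand model. The factors in Theorem 4 are worst cases over all demands, and we make no claim about their typical size.

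Our inequalities are weak, whereas some of Fine and Freund's are strict at interior optima. Strictness cannot hold at our level of generality, since optimal capacities are step functions of cost when there are finitely many states and revenues are piecewise linear. The examples behind Theorem 2(b) may also leave some types unpurchased.

We have classified complements for all connected menus, but substitutes only for staircases, long chains and hubs. For other menus, Corollary 1 decides each pair by a finite computation, and a structural description remains open. Cross-price effects and type-dependent variable costs are outside our model.

## Appendix

**PROOF of Lemma 2:** Fix $\omega$. Since $R_j(x_j)=\int_0^\infty\min(x_j,D_j(\tau))\,d\tau$, every $x\in X(K)$ earns at most $\int_0^\infty g(K,D(\tau))\,d\tau$. It suffices to find one $x\in X(K)$ with

$$\sum_j\min(x_j,D_j(\tau))=g(K,D(\tau))\quad\text{for all }\tau.$$

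Given $\tau_1>\dots>\tau_k$, the vectors $D(\tau_i)$ increase with $i$. Compute maximum flows for them in succession by augmenting paths. An augmentation never reduces the output of a product, so the last flow satisfies the equality at every $\tau_i$. For each $\tau$, the equality defines a closed subset of the compact set $X(K)$. The finite intersection property gives the required $x$. ∎

**Completion of the proof of Theorem 1(i):** Choose $L$ larger than the total capacity of every optimum at $r$ or $r+u$. Replace each $D_j$ by $\min(D_j,L)$ in Lemma 2. This leaves $V$ unchanged when $K(F)\le L$ and does not increase it elsewhere, so the two optimal sets are unchanged. By A2, $D$ is now integrable in $(\tau,\omega)$, and $V$ is bounded.

Approximate $D$ in $L^1$ by nonnegative simple functions. By (1),

$$|g(K,D)-g(K,D')|\le\|D-D'\|_1.$$

We thus obtain finite sums $V_k$, of the kind already treated, that converge uniformly to $V$.

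Let $K$ be optimal at $r$, and let $K^k$ maximize $V_k(x)-r\cdot x-\frac12\|x-K\|^2$ over $x\ge0$. Comparison with $x=K$ gives

$$\tfrac12\|K^k-K\|^2\le2\sup|V_k-V|\to0.$$

By the first-order condition, $K^k$ is optimal for $V_k$ at the costs $r^k=r+K^k-K$. For large $k$, both $r^k$ and $r^k+u$ are positive. The case already proved then gives an optimum $\hat K^k$ for $V_k$ at $r^k+u$ such that $\hat K^k-K^k$ lies in the cone generated by the exchanges with $u\cdot y<0$.

The $\hat K^k$ are bounded, because the $V_k$ are uniformly bounded and the costs stay away from zero. Any limit point $K'$ is optimal for $V$ at $r+u$. The cone is finitely generated and hence closed, so it contains $K'-K$. ∎

**PROOF of Lemma 5:** *(i)* The three blocks are independent, since the three pairs are. Up to renaming, they are $abd,bcd,acd$ or $abd,bc,ac$. These define the exchanges $(1,1,1,-2)$ and $(1,1,-1,-2)$, respectively.

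*(ii)* Suppose that $S=\{a,b,c,d\}$ has no odd triangle. All blocks and patterns below are taken in $S$. Every nonempty pattern is a block.

By Lemma 1(ii), each of $ab,bc,ac$ is a block either by itself or with $d$ added. It cannot be a block in both ways, since we could then choose the parity. Hence $d$ is added to exactly two of the pairs or to none.

*Case 1: after renaming, $abd,acd,bc$ are blocks, and $ab,ac,bcd$ are not.* The same three blocks meet $\{b,c,d\}$ in its three pairs. The parity argument, with $a$ as fourth type, shows that $bd,cd,abc$ are not blocks. These conditions are symmetric in $a$ and $d$.

Since $a\ne d$, we may assume that some product $q$ is made by $a$ but not by $d$. Its pattern cannot be $ab$, $ac$ or $abc$, so it is $a$.

Write the block $abd$ as $N_S(J)\setminus N_S(H)$. By connectedness, some $p\in J$ is made by $b$ and by $a$ or $d$. Its pattern cannot be $ab,abc,bd$ or $bcd$, so it contains $abd$. Then $N_S(p)\setminus N_S(H\cup\{q\})=bd$ is a block, a contradiction.

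*Case 2: $ab,bc,ac$ are blocks, and $abd,bcd,acd$ are not.* A two-element block has the form $N_S(p)\setminus N_S(H)$ for a single product $p$. Since $abd$ is not a pattern, we obtain:

(∗) Either $ab$ is a pattern, or some pattern contains $abc$ and another pattern is $c$ or $cd$.

The same holds after permuting $a,b,c$.

Suppose that a product $j$ has pattern $ad$. Then neither $ab$ nor $cd$ is a pattern, since together with $ad$ they would give the blocks $abd$ and $acd$. By (∗), there are a product $p$ whose pattern contains $abc$ and a product $h$ with pattern $c$. Then $N_S(\{p,j\})\setminus N_S(h)=abd$ is a block, a contradiction. By symmetry, none of $ad,bd,cd$ is a pattern.

A product that $d$ shares with another type therefore has pattern $abcd$. None of $a,b,c$ is a pattern, since subtracting it from $abcd$ would give an excluded block. By (∗), all of $ab,bc,ac$ are patterns. Hence $ad=abcd\setminus bc$, $bd=abcd\setminus ac$ and $abc=ab\cup bc$ are blocks. They form an odd triangle with fourth type $c$, a contradiction. ∎

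**PROOF of Theorem 3:** We use Corollary 1, and write $e_s$ for the unit vector of type $s$.

When $s\cap t=\emptyset$, choose a shortest sequence $s=s_0,\dots,s_k=t$ in which consecutive types share a product, and let $S$ be this subfamily. Each $s_is_{i+1}$ is a pattern in $S$, so every run of at least two members of $S$ is a block. If $k\ge3$, each inner singleton $\{s_i\}$ is a difference of two of these patterns, so it too is a block.

*(i)* We look for an exchange with $y_sy_t<0$. If $s\cap t\ne\emptyset$, the block $st$ of $\{s,t\}$ gives $e_s-e_t$. If $k\ge3$, the inner singletons and $S$ give the same vector.

Now let $k=2$, with middle type $b$, and suppose that $b\ne s\cup t$. Either some product has pattern $b$, or some product has pattern $s$ or $t$ and can be subtracted from $sb$ or $bt$. In both cases $\{b\}$ is a block, and again $e_s-e_t$ is an exchange.

It remains to treat the case in which $b=s\cup t$ is the only type meeting both $s$ and $t$. If $F$ has further types, then by connectedness one of them, $d$, meets $b$. Say that $d$ meets $s$, so that it does not meet $t$. In $\{d,s,b,t\}$, the sets $dsb$ and $bt$ are patterns, so $dsb$ and $ds$ are blocks.

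Since $d\ne s$, either $sb$ or $d$ is also a pattern. In either case $sbt$ is a block: it is $sb\cup bt$, or $(dsb\cup bt)\setminus d$. The blocks $dsb,ds,sbt$ define the exchange $e_s-e_d-e_t$. Thus $s,t$ are not complements unless $F=\{s,b,t\}$.

Conversely, $\{s,b,t\}$ is a staircase in this order. By Lemma 3, an exchange with $y_sy_t<0$ would be a multiple of $e_s-e_t$. The blocks of $\{s,t\}$ are singletons, so they do not define this vector. In $F$, the only runs on which it sums to zero are $\{b\}$ and $F$. But $\{b\}$ is not a block: every product is also made by $s$ or $t$, and any $H$ that removes $s$ or $t$ removes $b$. So no such exchange exists.

*(ii)* Consecutive types are substitutes by Theorem 2. Suppose that $s,t$ are not consecutive.

If they share a product, choose a type $b$ between them. Then $sbt$ is a pattern in $\{s,b,t\}$. Some product is made by exactly one of $s,b$, and the staircase condition forces its pattern to be $s$ or $bt$. Either way, $bt$ is a block. Similarly, $sb$ is a block. Thus $e_s-e_b+e_t$ is an exchange.

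If they share no product, use the shortest sequence above. The blocks $s_0s_1$, $\{s_1,\dots,s_k\}$ and $\{s_i\}$ for $2\le i<k$ define the exchange $e_s-e_{s_1}+e_t$. In both cases $y_sy_t>0$.

*(iii)* There are no complements, by (i). In the long chain, any two types can receive the entry $1$ in a rotation of (3). In the hub, take the types $\{1\},\{2\},\{3\},P$. The blocks $N_S(1)$, $N_S(2)$ and $N_S(\{1,2,3\})$ define the exchange $(1,1,-1,-1)$. This has equal signs on two dedicated types, and also on a dedicated type and the flexible type. Symmetry covers all other pairs. ∎

**PROOF of Theorem 4:** *(i)* An exchange on $k$ types is proportional to the vector of signed maximal minors of a $(k-1)\times k$ zero-one matrix. These minors are integers. By Hadamard's bound for zero-one matrices, their absolute values are at most $k^{k/2}/2^{k-1}$. This bound is nondecreasing in $k$, and it is less than $2$ for $k\le3$.

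*(ii)* The exchange (3) gives $\kappa(F)\ge n-2$. In a proper subfamily of the long chain, the types can be ordered so that all patterns are runs of length at most two. Such a subfamily is a staircase, and its exchanges have ratios at most $1$.

Now let $y$ be defined by blocks of $F$. These blocks are arcs of the cycle of types. Put $\sigma=y(F)$ and $\phi_k=y_1+\dots+y_k$ for $0\le k\le n-1$. A proper arc imposes the equation

$$\phi_b-\phi_a=0\qquad\text{or}\qquad\phi_b-\phi_a=\sigma$$

for some $0\le a<b\le n-1$, according as it omits or contains type $n$. The full cycle imposes $\sigma=0$. Draw an edge $ab$ for each of the defining proper arcs.

Any $\phi$ that is constant on the components of this graph and has $\phi_0=0$ solves the equations with $\sigma=0$. The solution space is one-dimensional, so there are at most two components. If $y$ has $\sigma=0$, its partial sums therefore take two values, and its nonzero entries have equal magnitude.

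Otherwise the graph is connected. Scale $y$ so that $\sigma=1$. Then $y$ is integral. Follow a simple path from $0$ to $n-1$, which has at most $n-1$ steps. A step to a larger index changes $\phi$ by $0$ or $1$, and a step to a smaller index changes it by $0$ or $-1$. The first and last steps go to larger indices. Hence

$$-(n-3)\le\phi_{n-1}\le n-1,\qquad\text{so}\qquad |y_n|=|1-\phi_{n-1}|\le n-2.$$

By rotation, this bound holds for every entry. Nonzero entries have magnitude at least $1$, so $\kappa(F)\le n-2$.

*(iii)* The upper bound follows from (i). For the lower bound we use the theorem of Alon and Vu [1997]: the largest absolute value of an entry in the inverse of an invertible $k\times k$ zero-one matrix is $k^{(1/2+o(1))k}$.

Take an extremal matrix $A$ of order $n-1$, with the large entry in column $i$ of $A^{-1}$. Regard its rows $A_l$ as subsets of $\{1,\dots,n-1\}$. In the hub, $N(J)$ is a block for every nonempty $J$. Use the $n$ blocks given by

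$$J=\{n\},\qquad J=A_i,\qquad J=A_l\cup\{n\}\quad(l\ne i).$$

Their equations have a one-dimensional solution space. It is spanned by the vector with $y_P=-1$, $y_{\{n\}}=1$, and remaining entries $A^{-1}e_i$. This vector is an exchange, and Corollary 1 gives $\kappa(F)\ge n^{(1/2+o(1))n}$. ∎
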